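\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{On Optimism and Monotone Learning Curves for Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sellke and Yin \cite{SY25} proved that the forward KL risk of the maximum likelihood estimator of a Gaussian covariance strictly decreases with the sample size, as soon as it is finite. Their argument differentiates a formula for the risk and then estimates trigamma functions. We give a simpler proof, in which the only inequality needed is that the estimator maximizes the likelihood. This inequality shows that a learning curve decreases whenever the \emph{optimism}, the exact form of Akaike's penalty, does. For $n$ centered Gaussian samples in dimension $d$, the log-determinant cancels from the optimism and leaves a constant multiple of $n/(n-d-1)$. We recover the full theorem, including the closed form and the finiteness threshold. The same argument handles unknown means and Gamma variables, and a separate short computation gives complete monotonicity in all three models.
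\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The \emph{learning curve} of an estimator is its expected risk as a function of the sample size. For the maximum likelihood estimator (MLE) in a mis-specified model, this curve can go up as well as down \cite{VML19,LVM19}. Viering, Mey and Loog \cite{VML19} asked whether it must go down when one fits the variance of a correctly specified Gaussian. Sellke and Yin \cite{SY25}, with proofs that they credit to GPT-5.2 Pro, answered yes in every dimension.

Can one see this without estimating special functions? Suppose we fit a variance $\hat v_n=\frac1n\sum_{i=1}^n X_i^2$ to IID standard Gaussians. Compared with the true model, the fitted model on average
\begin{align*}
&\text{loses}\quad \tfrac12\bigl(1/\hat v_n-1+\log\hat v_n\bigr) &&\text{in log-likelihood on a fresh point, and}\\
&\text{gains}\quad \tfrac12\bigl(\hat v_n-1-\log\hat v_n\bigr) &&\text{in log-likelihood on a training point.}
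\end{align*}
The risk $\cE_n$ is the expectation of the first quantity, and its logarithm is the awkward term. That term disappears when the two quantities are added. Taking the expected sum and multiplying by $n$ gives the optimism $\Omega_n=n/(n-2)$, which decreases for $n>2$.

Our main observation is that this is enough. The MLE from $n+1$ points fits those points at least as well as the MLE from the first $n$ does, and in expectation this says exactly that
\begin{equation}
\label{eq:key}
(n+1)(\cE_n-\cE_{n+1})\;\ge\;\Omega_n-\Omega_{n+1}.
\end{equation}
The same cancellation occurs in every dimension.

\subsection*{Statement on AI Assistance}

The proofs and the text of this paper were produced by an AI model.

\subsection{Main Results}

Let $X_1,X_2,\dots$ be IID with law $P_*=P_{\theta_*}$, in a family $\{P_\theta\}$ with positive densities $p_\theta$. An MLE $\widehat\theta_n$ is a maximizer of the log-likelihood ratio
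\[
\Lambda_n(\theta):=\sum_{i=1}^n\log\frac{p_\theta(X_i)}{p_{\theta_*}(X_i)},
\]
and its forward KL risk is $\cE_n:=\E[\KL(P_*\,\|\,P_{\widehat\theta_n})]$. We write $\psi=\Gamma'/\Gamma$ for the digamma function. The four theorems below are Theorems 1.1--1.4 of \cite{SY25}; our contribution lies in the proofs.

\medskip
\noindent\textbf{Gaussian models.}
First let $P_*=\cN(0,\Sigma_*)$ on $\mathbb R^d$, with the mean known. The fitted law is $\cN(0,\widehat\Sigma_n)$, where $\widehat\Sigma_n=\frac1n\sum_{i=1}^nX_iX_i^\top$, and we denote its risk by $\cE_{n,d}(\Sigma_*)$. When $\widehat\Sigma_n$ is singular, the fitted law is understood as a degenerate Gaussian. The main theorem is the following.

\begin{theorem}
\label{thm:main}
Let $d\ge1$ and let $\Sigma_*$ be positive definite. For $n\le d+1$ we have $\cE_{n,d}(\Sigma_*)=+\infty$. For $n>d+1$, whatever the value of $\Sigma_*$, we have $\cE_{n,d}(\Sigma_*)=\frac12(f_d(n)-d)$ with
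\[
f_d(x):=\sum_{j=1}^d\psi\Bigl(\frac{x-j+1}{2}\Bigr)-d\log(x/2)+\frac{xd}{x-d-1},
\]
and $\cE_{n+1,d}(\Sigma_*)<\cE_{n,d}(\Sigma_*)<\infty$.
\end{theorem}

The proof occupies Sections~\ref{sec:tools}, \ref{sec:gram} and \ref{sec:known}, and uses no result of \cite{SY25}. There, monotonicity is obtained by passing to real sample sizes, differentiating $f_d$, and controlling the derivative with a bound derived from the series for the trigamma function $\psi'$. A second proof in \cite{SY25} writes $-f_d'$ as a Laplace transform. Inequality \eqref{eq:key} replaces all of this analysis. In our proof $\psi$ enters only to verify the stated formula, and monotonicity does not use that formula.

Next let $P_*=\cN(\mu_*,\Sigma_*)$ with both parameters unknown. The fitted law has mean $\bar X=\frac1n\sum_iX_i$ and covariance $\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. Denote its risk by $\cE^{\mathrm{full}}_{n,d}$.

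\begin{theorem}
\label{thm:full}
Let $\mu_*\in\mathbb R^d$ and let $\Sigma_*$ be positive definite. The risk $\cE^{\mathrm{full}}_{n,d}$ is infinite for $n\le d+2$. For $n>d+2$ it is strictly decreasing in $n$ and equals $\frac12(g_d(n)-d)$, with
\[
g_d(x):=\sum_{j=1}^d\psi\Bigl(\frac{x-j}{2}\Bigr)-d\log(x/2)+\frac{(x+1)d}{x-d-2}.
\]
\end{theorem}

\medskip
\noindent\textbf{Gamma models.}
Now let $P_*=\mathrm{Gamma}(\alpha,\theta_*)$, where the shape $\alpha>0$ is known and the scale is estimated by $\widehat\theta_n=\bar X/\alpha$.

\begin{theorem}
\label{thm:gamma}
The risk in the Gamma model is infinite for $n\alpha\le1$. For $n\alpha>1$ it is strictly decreasing in $n$ and equals $h_\alpha(n)$, with
\[
h_\alpha(x):=\alpha\Bigl(\psi(\alpha x)-\log(\alpha x)+\frac1{\alpha x-1}\Bigr).
\]
\end{theorem}

These three curves decrease for the same reason. In each model the optimism equals $kn/(n-c)$, where $k$ is the number of free parameters and $c$ is the finiteness threshold, namely $d+1$, $d+2$ or $1/\alpha$.

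\medskip
\noindent\textbf{Complete monotonicity.}
Inequality \eqref{eq:key} concerns first differences only. For higher derivatives we keep the Laplace transform method of \cite{SY25}, but apply it to the risk itself instead of its derivative. One kernel then covers all three models, and Bernstein's characterization of completely monotone functions is no longer needed.

\begin{theorem}
\label{thm:complete}
Let $L$ be $f_d$ on $(d+1,\infty)$, $g_d$ on $(d+2,\infty)$, or $h_\alpha$ on $(1/\alpha,\infty)$. Then $L(x)=\int_{[0,\infty)}e^{-xt}\,d\mu(t)$ for a positive measure $\mu$, and the integral converges throughout this half-line.\footnote{The measure is described as finite in \cite{SY25}. This should be read as locally finite, since each $L$ is unbounded near the left endpoint of its domain.} Moreover $(-1)^rL^{(r)}>0$ there for every integer $r\ge0$.
\end{theorem}

\subsection{Other Related Work}

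The quantity $\Omega_n$ is the bias that Akaike's criterion approximates by the number of parameters \cite{Aka73}, and the name optimism follows Efron \cite{Efr86}. Its exact values in Gaussian models, and the cancellation of the log-determinant behind them, are familiar from the corrected AIC \cite{Sug78,HT89,BT94}. Comparing consecutive empirical optimizers is a standard device in the analysis of follow-the-leader algorithms \cite{KV05}. We are not aware of earlier work that combines these ideas to prove monotonicity of a learning curve, nor of a proof of Theorem~\ref{thm:main} other than the two in \cite{SY25}.

The closed forms rest on classical Wishart moments. We derive these by the Gram--Schmidt method of Bartlett \cite{Bar33}, which also underlies the computation in \cite{SY25}; see \cite[Chapter 7]{And03}. Leutbecher and Baran \cite{LB24} give the corresponding digamma formula for the unbiased sample covariance.

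For the \emph{reverse} KL risk, \cite{SY25} already has a short proof of monotonicity, based on convexity and \cite{MP65}. That argument does not apply directly to the forward risk, because $v\mapsto 1/v+\log v$ is not convex.

\section{Optimism and Gamma distributions}
\label{sec:tools}

When the MLE exists almost surely, define its optimism by
\[
\Omega_n:=\E[\Lambda_n(\widehat\theta_n)]+n\,\cE_n.
\]
This is the expected amount by which the fitted log-likelihood of the training sample exceeds that of a fresh sample of equal size. Both summands are nonnegative, since $\Lambda_n(\widehat\theta_n)\ge\Lambda_n(\theta_*)=0$. Hence both are finite whenever $\Omega_n$ is.

\begin{lemma}
\label{lem:key}
If $\Omega_n$ and $\Omega_{n+1}$ are finite, then \eqref{eq:key} holds. In particular, $\Omega_{n+1}<\Omega_n<\infty$ implies $\cE_{n+1}<\cE_n$.
\end{lemma}

\begin{proof}
Since $\widehat\theta_{n+1}$ maximizes $\Lambda_{n+1}$ and $X_{n+1}$ is independent of $\widehat\theta_n$,
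\[
\E[\Lambda_{n+1}(\widehat\theta_{n+1})]
\;\ge\;\E[\Lambda_{n+1}(\widehat\theta_n)]
\;=\;\E[\Lambda_n(\widehat\theta_n)]-\cE_n.
\]
The left side is $\Omega_{n+1}-(n+1)\cE_{n+1}$, and the right side is $\Omega_n-(n+1)\cE_n$.
\end{proof}

We also need two moments of $V\sim\mathrm{Gamma}(a,\theta)$, whose density is proportional to $v^{a-1}e^{-v/\theta}$ on $v>0$. By the definition of $\Gamma$, the moment $\E[V^s]$ equals $\theta^s\Gamma(a+s)/\Gamma(a)$ for $s>-a$ and is infinite otherwise. Differentiating at $s=0$, and evaluating at $s=-1$, gives
\begin{equation}
\label{eq:gamma}
\E[\log V]=\psi(a)+\log\theta,
\qquad
\E[V^{-1}]=\frac1{\theta\,(a-1)_+}.
\end{equation}
Here $u_+=\max(u,0)$ and $1/0=+\infty$. Recall that $\chi^2_\nu=\mathrm{Gamma}(\nu/2,2)$.

\section{Gaussian and Gamma learning curves}

\subsection{Gram Matrices}
\label{sec:gram}

A single orthogonalization gives both of the matrix moments that we need.

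\begin{lemma}
\label{lem:gram}
Let $W$ be the Gram matrix of independent standard Gaussian vectors $v_1,\dots,v_d$ in a Euclidean space of dimension $m\ge d$. Then $W$ is almost surely invertible, $\log\det W$ is integrable, and
\[
\E[\log\det W]=\sum_{j=1}^d\psi\Bigl(\frac{m-j+1}{2}\Bigr)+d\log2,
\qquad
\E[\tr W^{-1}]=\frac{d}{(m-d-1)_+}.
\]
\end{lemma}

\begin{proof}
Let $D_j$ be the squared distance from $v_j$ to the span of $v_1,\dots,v_{j-1}$. This span is independent of $v_j$ and almost surely has codimension $m-j+1$, so $D_j\sim\chi^2_{m-j+1}$. A Gram determinant is a squared volume, so the leading $j\times j$ minor of $W$ is $D_1\cdots D_j$. With Cramer's rule, this gives
\[
\det W=D_1\cdots D_d,\qquad (W^{-1})_{dd}=1/D_d.
\]
By symmetry, all diagonal entries of $W^{-1}$ have the same law. Now apply \eqref{eq:gamma}.
\end{proof}

\subsection{Known mean: risk and optimism}
\label{sec:known}

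\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $x\mapsto\Sigma_*^{-1/2}x$ preserves KL divergence and carries the fitted law to the law fitted to the transformed sample. So we may take $\Sigma_*=I_d$. Write $S=\widehat\Sigma_n$. If $n<d$, then $\cN(0,S)$ is supported on a proper subspace and the risk is infinite.

Let $n\ge d$. Then $nS$ is the Gram matrix of the columns of the $n\times d$ data matrix, so Lemma~\ref{lem:gram} applies with $m=n$. The log-density ratio is
\[
\log\frac{p_S(x)}{p_{I_d}(x)}=\frac12\bigl(\|x\|^2-x^\top S^{-1}x-\log\det S\bigr).
\]
Integrating it against $P_*$, and summing it over the sample, gives respectively
\begin{align}
\KL(P_*\,\|\,P_S)&=\frac12\bigl(\tr S^{-1}-d+\log\det S\bigr),\label{eq:test}\\
\Lambda_n(S)&=\frac n2\bigl(\tr S-d-\log\det S\bigr).\label{eq:train}
\end{align}
By Lemma~\ref{lem:gram}, the expectation of \eqref{eq:test} is $+\infty$ for $n\le d+1$ and $\frac12(f_d(n)-d)$ for $n>d+1$.

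For $n>d+1$, add $n$ times \eqref{eq:test} to \eqref{eq:train}. The log-determinants cancel and $\E[\tr S]=d$, so
\[
\Omega_n=\frac n2\Bigl(\frac{nd}{n-d-1}-d\Bigr)=\frac{d(d+1)}2\cdot\frac{n}{n-d-1}.
\]
This is strictly decreasing in $n$, and Lemma~\ref{lem:key} completes the proof.
\end{proof}

The last step uses the textbook fact that $S$ maximizes the likelihood. To check it, note that $\Lambda_n(S)-\Lambda_n(\Sigma)=\frac n2\sum_j(\lambda_j-1-\log\lambda_j)\ge0$, where $\lambda_j>0$ are the eigenvalues of $\Sigma^{-1}S$.

\subsection{Unknown mean: risk and optimism}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
After an affine change of variables, $P_*=\cN(0,I_d)$. Let $S$ be the fitted covariance. If $n\le d$, then $S$ is singular and the risk is infinite, so let $n>d$.

Split each column of the data matrix into its components parallel and orthogonal to $(1,\dots,1)$. The parallel components determine $\bar X\sim\cN(0,I_d/n)$. The orthogonal components are independent of them and have Gram matrix $nS$. Thus Lemma~\ref{lem:gram} applies with $m=n-1$, and $\E[\bar X^\top S^{-1}\bar X\mid S]=\frac1n\tr S^{-1}$. The analogues of \eqref{eq:test} and \eqref{eq:train} are
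\begin{align*}
\KL\bigl(P_*\,\|\,\cN(\bar X,S)\bigr)&=\frac12\bigl(\tr S^{-1}+\bar X^\top S^{-1}\bar X-d+\log\det S\bigr),\\
\Lambda_n(\bar X,S)&=\frac n2\Bigl(\frac1n\sum_{i=1}^n\|X_i\|^2-d-\log\det S\Bigr).
\end{align*}
Since $\E[\tr S^{-1}+\bar X^\top S^{-1}\bar X]=(n+1)d/(n-d-2)_+$, the first line gives the stated formula and threshold. For $n>d+2$, the two lines together give
\[
\Omega_n=\frac n2\Bigl(\frac{(n+1)d}{n-d-2}-d\Bigr)=\frac{d(d+3)}2\cdot\frac n{n-d-2}.
\]
This is strictly decreasing, so Lemma~\ref{lem:key} applies.
\end{proof}

\subsection{Gamma scale: risk and optimism}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Rescale so that $\theta_*=1$. Then $\log(p_\theta(x)/p_1(x))=x-x/\theta-\alpha\log\theta$, and hence
\[
\KL(P_*\,\|\,P_{\widehat\theta_n})=\alpha\bigl(1/\widehat\theta_n-1+\log\widehat\theta_n\bigr),
\qquad
\Lambda_n(\widehat\theta_n)=n\alpha\bigl(\widehat\theta_n-1-\log\widehat\theta_n\bigr).
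\]
Since $\widehat\theta_n\sim\mathrm{Gamma}(n\alpha,1/(n\alpha))$, the formula and threshold follow from \eqref{eq:gamma}. For $n\alpha>1$ we get $\Omega_n=n\alpha/(n\alpha-1)$, and Lemma~\ref{lem:key} applies once more.
\end{proof}

\section{Complete monotonicity from a single kernel}

We use the classical integrals of Gauss and Frullani \cite[6.3.21 and 5.1.32]{AS64}, which converge absolutely for $z>0$:
\begin{equation}
\label{eq:gauss}
\psi(z)=\int_0^\infty\Bigl(\frac{e^{-t}}t-\frac{e^{-zt}}{1-e^{-t}}\Bigr)dt,
\qquad
\log z=\int_0^\infty\frac{e^{-t}-e^{-zt}}t\,dt.
\end{equation}
Reducing complete monotonicity to $e^u>1+u$ by means of such formulas is a standard technique; see \cite{Mer14}.

\begin{lemma}
\label{lem:kernel}
Let $0\le b\le c-1$ and $a\ge c$. On $y>c$, the function
\[
F_{a,b,c}(y):=\psi(y-b)-\log y+\frac a{y-c}
\]
is the Laplace transform of a strictly positive function on $(0,\infty)$.
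\end{lemma}

\begin{proof}
By \eqref{eq:gauss}, we have $F_{a,b,c}(y)=\int_0^\infty e^{-yt}\kappa(t)\,dt$ for $y>c$, where
\[
\kappa(t)=\frac1t-\frac{e^{(b+1)t}}{e^t-1}+ae^{ct}.
\]
Applying $e^u>1+u$ first at $u=t$ and then at $u=-ct$ gives
\[
t\kappa(t)>1-e^{ct}+ct\,e^{ct}=e^{ct}\bigl(e^{-ct}-1+ct\bigr)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Directly from the definitions, $h_\alpha(x)=\alpha F_{1,0,1}(\alpha x)$ and
\[
f_d(x)=d+\sum_{j=1}^dF_{\frac{d+1}2,\frac{j-1}2,\frac{d+1}2}(x/2),
\qquad
g_d(x)=d+\sum_{j=1}^dF_{\frac{d+3}2,\frac j2,\frac{d+2}2}(x/2).
\]
Lemma~\ref{lem:kernel} applies to every $F$ here on the stated half-line, and the constant $d$ is the transform of an atom at $0$. Rescaling $t$ gives the required measure $\mu$, which has a positive density on $(0,\infty)$. Differentiating under the integral yields $(-1)^rL^{(r)}(x)=\int t^re^{-xt}\,d\mu(t)>0$.
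\end{proof}

\end{document}
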